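# The Effective Rank of an NTK Costs $r^{3/4}$ Measurements: An Adaptive Lower Bound and a Matching Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective rank $r_{\rm eff}(\mathbf K)=\operatorname{tr}(\mathbf K)^2/\|\mathbf K\|_F^2$ of a Neural Tangent Kernel (NTK) Gram matrix can be estimated from linear sketches of per-example gradients, as proposed by Shukla. We determine how far estimators of this kind can be improved. A *measurement* is the inner product of one example's gradient with a chosen vector. For kernels with balanced diagonal and effective rank at most $r$, we prove that
$$\widetilde\Theta\big(r^{3/4}\big)$$
measurements are necessary and sufficient for any fixed relative accuracy. The *lower bound* allows arbitrary directions, exact real answers, and unlimited adaptivity. The *matching estimator* uses a number of measurements that is independent of the dataset size and the parameter count. Non-adaptive sketches, including Shukla's, need $\Omega(r)$ measurements.

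## 1. Introduction

Shukla [1] summarizes the spectrum of an NTK Gram matrix by its effective rank
$$r_{\rm eff}(\mathbf K)=\frac{\operatorname{tr}(\mathbf K)^2}{\|\mathbf K\|_F^2},$$
and estimates it by sampling examples and sketching their Jacobians. Every number that this estimator reads is a linear function of a single example's Jacobian. The same is true of a forward-mode directional derivative. How many such numbers does the *best* estimator need?

Previous results leave a polynomial gap. About $\sqrt r$ examples are needed even to see a repetition among $r$ equally likely orthogonal gradients. Sketches fixed in advance need $\Omega(r)$ measurements (Section 5). We show that the optimal exponent is $3/4$.

**Toy intuition.** The following calculation is only a heuristic. Suppose a fraction $p$ of the gradients have pairwise inner products $\pm1/(p\sqrt r)$ and the others are orthogonal. We must inspect $1/p$ examples to meet a correlated one.

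- A common sketch needs $rp^2$ coordinates per example to see the correlation, so it costs $rp$.
- Alternatively, we can sketch one example and use the result as a direction in which to measure others. This costs $(rp)^{2/3}$ per attempt, or $r^{2/3}p^{-1/3}$ in all.

At $p=r^{-1/4}$ both strategies cost $r^{3/4}$.

**Contributions.** (1) An $\widetilde\Omega(r^{3/4})$ lower bound against all adaptive estimators; (2) a general lemma showing that a sparse set of informative examples stays hidden from an adaptive observer; and (3) a $(1\pm\varepsilon)$ estimator with $\widetilde O(r^{3/4})$ measurements.

**Roadmap.** Section 2 defines the model. Section 3 proves the lower bound, with one lemma proved in Appendix B. Section 4 gives the estimator, and Section 5 compares it with non-adaptive sketches. Sections 6 and 7 cover earlier work and limitations. Appendix A lists the standard tools (A1)–(A5).

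## 2. Setup and assumptions

Let $z_i=\nabla_\theta f_\theta(x_i)\in\mathbb R^d$ for $i\in[n]$, and let $K_{ij}=\langle z_i,z_j\rangle$. For a model with several outputs, $z_i$ is the flattened Jacobian. Any list of vectors arises in this way from a linear head on frozen features.

At step $t$ an algorithm chooses $i_t\in[n]$ and $w_t\in\mathbb R^d$, and receives the **measurement**
$$y_t=\langle z_{i_t},w_t\rangle .$$
Its choices may be random and may depend on all earlier answers. It has no other access to the gradients.

**Assumption 2.1 (Balanced diagonal).** $K_{ii}\le1$ for all $i$, and $\operatorname{tr}(\mathbf K)\ge n/4$.

Some such condition is necessary, since otherwise one huge gradient could hide among the $n$ examples.

**Notation and conventions.** Let $z,z'$ be independent uniform draws from the dataset, and put
$$k=\langle z,z'\rangle,\qquad \Sigma=\mathbb E\,zz^\top,\qquad a=\operatorname{tr}\Sigma,\qquad b=\mathbb E\,k^2=\|\Sigma\|_F^2 .$$
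Then $r_{\rm eff}(\mathbf K)=a^2/b$ exactly. We write $\|\cdot\|$ for the Euclidean or operator norm, $\gamma$ for the law $N(0,1)$, and $\mathcal F_t$ for the information in the first $t$ answers.

## 3. Adaptive lower bound

**Theorem 3.1 (Lower bound).** There is an absolute constant $c'$ such that the following holds for all large $r$ and all $n=d\in[4r,r^{10}]$. No algorithm making at most $r^{3/4}/(\log r)^{c'}$ measurements distinguishes
$$r_{\rm eff}(\mathbf K)\le r\qquad\text{from}\qquad r_{\rm eff}(\mathbf K)\ge n/3$$
with probability $2/3$ on every such input satisfying Assumption 2.1.

We always have $r_{\rm eff}\le n$. Taking $n=\lceil4\alpha^2r\rceil$ therefore shows that approximation within any fixed factor $\alpha$ needs $\widetilde\Omega(r^{3/4})$ measurements on inputs of effective rank $O(r)$.

**Parameters.** Let $\nu$ be the largest perfect square with $3\cdot10^4\nu^2\le r$. For a large absolute constant $c$, set
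$$L=\log\nu,\quad p=\nu^{-1/2},\quad q=\lceil2L\rceil,\quad T=\lfloor\nu L^{-c}\rfloor,\quad Q=\lfloor T\sqrt\nu/L\rfloor .$$
We show that $Q$ measurements do not suffice.

In this section and the appendices, $X\lesssim Y$ means $X\le L^{O(1)}Y$ with an absolute exponent that does not depend on $c$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\nu^{-\omega(1)}$, uniformly over algorithms.

**The hard instance.** Under $\mathbb P_0$ the $z_j$ are independent $N(0,I)$ vectors. For $S\subseteq[n]$, the law $\mathbb P_S$ first draws an inverse Wishart matrix $C\sim IW_d(\nu,\nu I)$, as defined in (A1). It then draws independent $z_j\sim N(0,C)$ for $j\in S$ and $z_j\sim N(0,I)$ for $j\notin S$. Under $\mathbb P_1$, the set $S$ contains each index independently with probability $p$.

By (A1), the examples in $S$ have a second description: draw $\Gamma\sim IW_{|S|}(\nu,\nu I)$ and make them jointly centered Gaussian with $\operatorname{Cov}(z_j,z_l)=\Gamma_{jl}I$. We use both descriptions.

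**Lemma 3.1 (Rank gap).** After division by $\sqrt{2n}$, the vectors satisfy Assumption 2.1 with probability $1-o(1)$ under both laws. Moreover,
$$\mathbb P_0(r_{\rm eff}\ge n/3)\to1,\qquad \mathbb P_1(r_{\rm eff}\le r)\ge0.98\quad\text{for large }r.$$

*Proof.* Each $\|z_j\|^2$ has the law of $\chi_n^2$ or of $\nu\chi_n^2/\chi_\nu^2$. So w.o.p. all of them are $(1+o(1))n$.

Under $\mathbb P_0$ and given $z_j$, the sum $\sum_{l\ne j}\langle z_j,z_l\rangle^2$ has the law of $\|z_j\|^2\chi^2_{n-1}$. Hence $r_{\rm eff}=(1/2+o(1))n$ w.o.p.

Under $\mathbb P_1$ we have $|S|=(1+o(1))pn$ w.o.p. For distinct $j,l\in S$, we have $\langle z_j,z_l\rangle/n=\Gamma_{jl}+O_{\mathbb P}(n^{-1/2})$. By (A1) in dimension two and the central limit theorem, $\sqrt\nu\,\Gamma_{jl}$ converges in law to $\gamma$. So $|\langle z_j,z_l\rangle|<n/(100\sqrt\nu)$ has probability at most $0.008+o(1)$.

By Markov's inequality, with probability at least $0.984-o(1)$ this happens for at most half of the pairs in $S$. Then $r_{\rm eff}\le3\cdot10^4\nu/p^2\le r$. ∎

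**Reductions.** We will show that the transcripts under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$. We may take the algorithm to be deterministic and to make exactly $Q$ measurements. By Gram–Schmidt, the directions used on any one example may be taken orthonormal. The answers under $\mathbb P_0$ are then independent with law $\gamma$.

The density of a transcript $y$ equals the joint density, at $y$, of the answers to the fixed list of measurements that $y$ induces. In particular, conditional laws can be computed as if that list were fixed. Since the examples are exchangeable, we may number them in order of first appearance, so that $i_t\le Q$.

The next lemma is the main tool. The observer may collect information of order $1/p$ when $S$ is known, and still learn almost nothing when $S$ is hidden.

**Lemma 3.2 (Hiding a sparse set).** Let $S\subseteq[N]$ contain each index independently with probability $p$, and let $i_t\in[N]$ be determined by $y_1,\dots,y_{t-1}$. For each $S$ let
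$$\Lambda_S=\prod_t\big(1+\varphi_t^S(y_t)\big),$$
where the function $\varphi_t^S$ is also determined by the earlier answers. Assume that $\mathbb E_\gamma\varphi_t^S=0$, that $|\varphi_t^S|\le1/q$, and that $\varphi^S_t=0$ if $i_t\notin S$. Suppose that $x_t^S=\mathbb E_\gamma(\varphi_t^S)^2$ satisfies, for every $S$ and every transcript,
$$\sum_{t:\,i_t=j}x_t^S\le\eta\quad\text{for all }j,\qquad\sum_tx_t^S\le\eta/p .$$
Put $\Lambda^A=\mathbb E[\Lambda_S\mid S\supseteq A]$, the average being over $S$, and $W=\max_{A\subseteq[N]}e^{-|A|}\Lambda^A$. Then
$$\mathbb E_0W^q\le e^{6q^2\eta}\big(1+e^{2q^2\eta-q}\big)^N .$$

*Proof.* Fix sets $S_1,\dots,S_q$. On expanding the product below, the linear terms vanish, so
$$\mathbb E_\gamma\prod_{u=1}^q(1+\varphi_t^{S_u})\le1+e\sum_{u<v}\sqrt{x_t^{S_u}x_t^{S_v}}\le\exp\Big(2\sum_{u\ne v}x_t^{S_u}\mathbf 1\{i_t\in S_v\}\Big).$$
Write $X(S,S')=\sum_tx_t^S\mathbf 1\{i_t\in S'\}$. Iterating over $t$ gives
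$$\mathbb E_0\Big[\prod_u\Lambda_{S_u}\exp\Big(-2\sum_{u\ne v}X(S_u,S_v)\Big)\Big]\le1 .$$

Average this over independent $S_u$ conditioned to contain $A$. Let $\mu_A$ be that conditional law reweighted by $\Lambda_S/\Lambda^A$, and let $X_A$ be the mean of $X$ under $\mu_A\otimes\mu_A$. Jensen's inequality gives
$$\mathbb E_0\big[(\Lambda^A)^qe^{-2q^2X_A}\big]\le1. \tag{3.1}$$

Now fix a transcript, and let $A$ attain the maximum defining $W$. For $j\notin A$, maximality gives
$$\mu_A(j\in S)=p\,\Lambda^{A\cup\{j\}}/\Lambda^A\le ep .$$
The two budgets therefore imply $X_A\le\eta|A|+e\eta$. So on every transcript
$$W^q\le\sum_Ae^{-q|A|+2q^2\eta(|A|+3)}\,(\Lambda^A)^qe^{-2q^2X_A}.$$
Take expectations and use (3.1). ∎

**Information when $S$ is known.** Let $f_t^S$ be the density, relative to $\gamma$, of $y_t$ given $\mathcal F_{t-1}$ under $\mathbb P_S$. It equals $1$ if $i_t\notin S$. We use two convex functionals of a density, both at most $2$:
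$$h(f)=\mathbb E_\gamma(\sqrt f-1)^2,\qquad\kappa(f)=\mathbb E_\gamma\Big(|f-1|-\frac1{2q}\Big)_+ .$$
Call the first $\sqrt\nu$ measurements of each example *early* and the rest *late*. Let $u_j^+(t)$ be the sum of $y_sw_s$ over late measurements $s\le t$ of example $j$. Define
$$V_t=\sum_{s\le t:\ i_s\in S}\ \sum_{j\in S\setminus\{i_s\}}\langle w_s,u_j^+(t)\rangle^2 .$$
This quantity records how far measurements in $S$ point along heavily measured members of $S$.

**Lemma 3.3 (Known support).** Fix $S$, and consider an algorithm that stops after at most $T$ measurements of examples in $S$. If $c$ is large enough, then under $\mathbb P_S$, uniformly in $S$ and the algorithm:

(a) W.o.p., $|y_t|\le3L$ whenever $i_t\in S$, and $\sum_{t:\,i_t=j}h(f_t^S)\le L^{-4}$ for every $j$.

(b) $\mathbb E\sum_t\kappa(f_t^S)=o(1)$.

(c) If the final value of $V_t$ is at most $3\nu^{3/2}$ w.o.p., then $\mathbb E\sum_th(f_t^S)\le L^{-4}/p$.

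The proof is in Appendix B.

*Proof of Theorem 3.1.* We modify $\mathbb P_S$ so that Lemma 3.2 applies, and then show that the modification is rarely visible.

**The modified law.** Call step $t$ *admissible* for $S$ if the following conditions hold at $t$ and at all earlier steps:

1. At most $T$ of $i_1,\dots,i_t$ lie in $S$.
2. $V_{t-1}\le\nu^{3/2}$.
3. $\sum_{s\le t:\,i_s=j}h(f_s^S)\le L^{-3}$ for all $j$, and $\sum_{s\le t}h(f_s^S)\le L^{-3}/p$.

These conditions are determined before $y_t$ is seen. At an admissible step, obtain $\varphi_t^S$ by clipping $f_t^S-1$ to $[-\frac1{2q},\frac1{2q}]$ and subtracting its $\gamma$-mean. Since $v^2\le5(\sqrt{1+v}-1)^2$ for $|v|\le1/2$,
$$\mathbb E_\gamma(\varphi_t^S)^2\le5h(f_t^S),\qquad\mathbb E_\gamma|1+\varphi_t^S-f_t^S|\le2\kappa(f_t^S). \tag{3.2}$$
At all other steps put $\varphi_t^S=0$. Let $\widetilde{\mathbb P}$ be the joint law of $S$ and a transcript of density $\Lambda_S$.

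Lemma 3.2 with $N=Q$ and $\eta=5L^{-3}$ gives $\mathbb E_0W^2\le1+o(1)$. Since $\Lambda^\emptyset\le W$, the transcript law under $\widetilde{\mathbb P}$ has $\chi^2$-divergence $o(1)$ from its law under $\mathbb P_0$. Also, for every set $A$ and every nonnegative function $F$ of the transcript,
$$\widetilde{\mathbb E}\big[\mathbf 1\{A\subseteq S\}F\big]\le(ep)^{|A|}\,\mathbb E_0[WF]. \tag{3.3}$$

**Conditions 1 and 2 rarely fail under $\widetilde{\mathbb P}$.** By (3.3), the expected number of measurements in $S$ is at most $3pQ\le3T/L$. So condition 1 fails with probability $o(1)$.

For a dyadic interval $I\subseteq[T]$, let $u_{j,I}$ be the sum of $y_tw_t$ over the late measurements of $j$ whose rank among the measurements of $j$ lies in $I$. While condition 1 holds, the dyadic decomposition (A3) gives
$$V_t\le2L\sum_{s\le Q}\sum_{j\ne i_s}\sum_I\mathbf 1\{i_s,j\in S\}\langle w_s,u_{j,I}\rangle^2 . \tag{3.4}$$
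Fix an interval length, and let $U$ have the corresponding $u_{j,I}$ as its columns. Under $\mathbb P_0$ it is a Gaussian martingale as in (A2). Each column has at most $T\le\nu$ terms. At most $Q/\sqrt\nu\le\nu$ examples have late measurements, and each contributes a projector to $\sum w_tw_t^\top$. Both variance parameters are thus at most $\nu$, and $\mathbb E_0\|U\|^4\lesssim\nu^2$.

By (3.3) and Cauchy–Schwarz, the right side of (3.4) has $\widetilde{\mathbb P}$-mean $\lesssim p^2Q\nu=Q\le\nu^{3/2}L^{-c}$. For large $c$, condition 2 therefore also fails with probability $o(1)$.

**Coupling.** Run $\mathbb P_1$ and $\widetilde{\mathbb P}$ with the same $S$, coupling each answer maximally until the transcripts differ. By the preceding step, their common prefix reaches a failure of condition 1 or 2 with probability $o(1)$.

Stop the $\mathbb P_S$ run just before its first such failure, and apply Lemma 3.3. Directly from the definition of $V_t$,
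$$V_t\le2V_{t-1}+3T\max_{s\le t:\,i_s\in S}y_s^2 ,$$
so part (a) verifies the hypothesis of part (c). Parts (a) and (c) and Markov's inequality show that condition 3 fails during the stopped run with probability $o(1)$. By part (b) and (3.2), the transcripts first differ at an admissible step with probability $o(1)$.

Hence the transcript laws under $\mathbb P_1$, $\widetilde{\mathbb P}$ and $\mathbb P_0$ are all within $o(1)$ in total variation. By Lemma 3.1, no algorithm with $Q$ measurements succeeds with probability $2/3$. Finally, $Q\ge r^{3/4}/(\log r)^{c+2}$ for large $r$. ∎

## 4. Scalable estimation at the optimal rate

We first estimate $b$ to within $O(\varepsilon/r)$, given a number $r\ge1$ with $b\le1/r$. Assume that $\varepsilon$ is below a small absolute constant, and set
$$\tau=r^{-1/4},\qquad\lambda=r^{-3/4},\qquad\delta=\big(\varepsilon/\log(8r)\big)^8,\qquad J=\lceil\delta^{-4}\rceil .$$
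In this section $\widetilde O$ hides a fixed power of $1/\delta$.

**Sketches.** A sketch of size $R$ uses independent $g_1,\dots,g_R\sim N(0,I)$ and forms
$$\hat z=\frac1R\sum_s\langle z,g_s\rangle g_s,\qquad\hat k=\langle\hat z,z'\rangle .$$
Once $z$ is sketched, $\hat k$ can be read from the same sketch of $z'$, or from *one* adaptive measurement of $z'$. The error $\hat z-z$ has mean zero and covariance at most $2I/R$. Bernstein's inequality gives, for $0<x\le1$,
$$R\ge J/x\quad\Longrightarrow\quad\Pr\big(|\hat k-k|>\delta\sqrt x\big)\le2e^{-\Omega(\delta^{-2})}. \tag{4.1}$$

We also use the standard two-sample variance bound. Suppose $F\ge0$, and both $\mathbb E[F\mid z]$ and $\mathbb E[F\mid z']$ are at most $B$. The average $\bar F$ of $F(z,z')$ over all pairs from two independent samples of size $N$ satisfies
$$\operatorname{Var}\bar F\le(\mathbb EF)\big(2B/N+\|F\|_\infty/N^2\big). \tag{4.2}$$

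**Local moments.** With expectations over $z'$, define
$$\ell(z)=\mathbb E'k^2,\quad\bar\ell(z)=\mathbb E'\min(k^2,\tau),\quad\phi=\min(1,\bar\ell/\lambda),\quad\ell_\phi(z)=\mathbb E'[k^2\phi(z')].$$
Then $\ell\le\|\Sigma\|\le\tau^2$ and $\mathbb E\phi\le b/\lambda\le\tau$. We split
$$b=\underbrace{\mathbb E(k^2-\tau)_+}_{b_1}+\underbrace{\mathbb E\min(\bar\ell,\lambda)}_{b_2}+\underbrace{\mathbb E(\bar\ell-\lambda)_+}_{b_3}.$$

**Lemma 4.1 (Local estimates).** For any example $z$, the following can be done with failure probability $e^{-\Omega(J)}$.

(a) For $\delta/(2r)\le x\le\lambda$, estimate $\bar\ell(z)$ within $O(\delta)(\bar\ell(z)+x)$, using $\widetilde O(\tau/x)$ measurements.

(b) Estimate $\ell(z)$ and $\ell_\phi(z)$ within $O(\delta)(\ell(z)+\lambda)$, using $\widetilde O(r^{3/4})$ measurements.

*Proof.* It suffices to succeed with probability $0.9$ and take the median of $J$ runs.

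(a) Form two independent sketches $z+\Delta_1$ and $z+\Delta_2$ of size $R=\lceil J\tau/x\rceil$. Measure $R$ random examples $z'$ in both directions. Clip each answer to $[-\sqrt\tau,\sqrt\tau]$ and average the products.

With $\chi=\mathbf 1\{|k|\le\sqrt\tau/2\}$, put
$$Y=\min(k^2,\tau)+\chi\big(k\langle\Delta_1+\Delta_2,z'\rangle+\langle\Delta_1,z'\rangle\langle\Delta_2,z'\rangle\big).$$
Then $\mathbb EY=\bar\ell$. Since $R\ge J/\tau$, (4.1) shows that with high probability every computed product is within $O(\delta)\min(k^2,\tau)$ of its $Y$. These errors contribute $O(\delta\bar\ell)$ in mean.

Given the sketches, the mean of $Y$ is
$$\bar\ell+\langle\Delta_1+\Delta_2,\mathbb E'[\chi kz']\rangle+\Delta_1^\top\mathbb E'[\chi z'z'^\top]\Delta_2 .$$
Here $\|\mathbb E'[\chi kz']\|^2\le\|\Sigma\|\bar\ell\le\tau^2\bar\ell$ and $\|\mathbb E'[\chi z'z'^\top]\|_F^2\le b\le\tau^4$. So the average of the $Y$'s has variance at most
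$$\frac{\tau\bar\ell+4\bar\ell/R+4/R^2}{R}+\frac{4\tau^2\bar\ell}R+\frac{4\tau^4}{R^2}=O\Big(\frac{x(\bar\ell+x)}J\Big),$$
where we used $x\le\tau^3$. Apply the inequalities of Chebyshev and Markov.

(b) Sketch $z$ with $R=\lceil J/\lambda\rceil$, and measure $R$ random examples in direction $\hat z$. By (4.1), with high probability $|\hat k^2-k^2|=O(\delta)(k^2+\lambda)$ for all of them. The sample averages of $k^2$ and $k^2\phi(z')$ have variance at most $\ell/R$. Thus the average $\hat\ell$ of $\hat k^2$ estimates $\ell$ to the required accuracy.

To estimate $\ell_\phi$, draw $J$ of these examples with probabilities proportional to $\hat k^2$. Evaluate $\phi$ on each within $O(\delta)$ by part (a) with $x=\lambda$, and multiply the mean by $\hat\ell$. This adds an error $O(\delta)\hat\ell$. ∎

The term $b_3$ comes from rare examples, and we cannot afford to find them by running Lemma 4.1 on uniform samples. Positive semidefiniteness lets us find them through their correlations with *each other*.

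**Lemma 4.2 (Reweighting).** Put
$$\omega=\frac{(\bar\ell-\lambda)_+}{\ell_\phi+\varepsilon^2(\ell+\lambda)},\qquad b_3'=\mathbb E\big[k^2\omega(z)\phi(z')\big].$$
Then $0\le\omega\le\varepsilon^{-2}\phi$ and $0\le b_3-b_3'\le\sqrt2\,\varepsilon b$.

*Proof.* The first claim holds because $\bar\ell\le\ell$ and $\phi=1$ wherever $\omega>0$. For the second, let
$$\beta=\mathbf 1\{\bar\ell>\lambda\}\frac{\varepsilon^2(\ell+\lambda)}{\ell_\phi+\varepsilon^2(\ell+\lambda)}\le\phi,\qquad\Sigma_\beta=\mathbb E[\beta(z)zz^\top].$$
Then $\|\Sigma_\beta\|_F^2\le\mathbb E[\beta\ell_\phi]\le2\varepsilon^2b$. Since $b_3'=\mathbb E[\omega\ell_\phi]$,
$$b_3-b_3'=\mathbb E[\beta(\bar\ell-\lambda)_+]\le\mathbb E[\beta\ell]=\operatorname{tr}(\Sigma_\beta\Sigma)\le\sqrt2\,\varepsilon b.\qquad∎$$

Write $\psi_x(s)=\min(s,2x)-\min(s,x)$.

> **Algorithm 1: adaptive estimator of $b$, given $b\le1/r$.**
>
> 1. Draw two samples of $\lceil J\sqrt r\rceil$ examples and apply a common sketch of size $\lceil J/\tau\rceil$. Average $(\hat k^2-\tau)_+$ over all pairs.
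> 2. For $x=\lambda/2,\lambda/4,\dots$, down to the first value $x_0\le\delta/r$: draw $\lceil Jrx\rceil$ examples, estimate $\bar\ell$ for each by Lemma 4.1(a), and average $\psi_x$ of the estimates.
> 3. For $x=1/2,1/4,\dots$, down to the first value $x_1\le\delta/\sqrt r$: draw two samples of $\lceil Jxr^{3/4}\rceil$ examples and apply a common sketch of size $\lceil J/x\rceil$. Give each pair the weight $\psi_x(\hat k^2)$. Draw $J$ pairs in proportion to weight, and estimate $\omega(z)\phi(z')$ for each by Lemma 4.1. Multiply the mean by the average weight. If all weights vanish, use $0$.
> 4. Return the sum of all these values.

**Theorem 4.1 (Matching estimator).** Under Assumption 2.1 there is an algorithm, not given $r_{\rm eff}$, that with probability at least $0.9$ returns $(1\pm\varepsilon)r_{\rm eff}$ after
$$r_{\rm eff}^{3/4}\,\big(\log(8r_{\rm eff})/\varepsilon\big)^{O(1)}$$
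measurements.

*Proof.* Each scale of Algorithm 1 costs $\widetilde O(r^{3/4})$, and there are $O(\log(r/\delta))$ scales. By a union bound, all uses of (4.1) and Lemma 4.1 succeed with probability $0.99$. We bound the mean absolute errors on this event.

*Step 1.* Replacing $k$ by $\hat k$ changes $(k^2-\tau)_+$ by $O(\delta)k^2$, since both values vanish when $k^2\le\tau/4$. By (4.2) with $B=\tau^2$, the exact average has variance $O(1/(Jr^2))$. So $b_1$ is estimated within $O(\delta/r)$.

*Step 2.* The terms $\mathbb E\psi_x(\bar\ell)$ sum to $b_2$ up to an error of at most $x_0$. Estimating $\bar\ell$ changes $\psi_x(\bar\ell)$ by $O(\delta)\bar\ell$, since both values vanish when $\bar\ell\le x/2$. The exact average has variance at most $xb/(Jrx)\le1/(Jr^2)$. Each scale therefore contributes error $O(\delta/r)$.

*Step 3.* Let $F_x=\psi_x(k^2)\omega(z)\phi(z')$. The terms $\mathbb EF_x$ sum to $b_3'$ up to an error of at most $x_1\varepsilon^{-2}(\mathbb E\phi)^2\le\delta\varepsilon^{-2}/r$.

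We have $\varepsilon^2F_x\le x\phi(z)\phi(z')$ and $\mathbb E[\varepsilon^2F_x]\le b$. So (4.2), with $B=x\tau$, bounds the variance of the average of $\varepsilon^2F_x$ by
$$\frac1r\Big(\frac2{Jr}+\frac1{J^2xr^{3/2}}\Big)=O\Big(\frac1{Jr^2}\Big).$$
The weights are accurate within $O(\delta)k^2$. Lemma 4.1 gives $\omega(z)\phi(z')$ within $O(\delta\varepsilon^{-4})$. Drawing only $J$ pairs adds at most $\varepsilon^{-2}J^{-1/2}$ times the average weight. Each scale therefore contributes error $O(\delta\varepsilon^{-4}/r)$.

Summing over scales and using Lemma 4.2 and Markov's inequality, we get $|\hat b-b|=O(\varepsilon/r)$ with probability $0.9$.

*Removing the guess.* Rescale $\varepsilon$ so that this error is at most $\varepsilon/r\le1/(12r)$. Try $r=1,2,4,\dots$, taking medians so that the failure probabilities sum to at most $0.05$. If $\hat b<1/(3r)$, then $b\le1/(2r)$ and we continue. Otherwise $b\ge1/(4r)$, and we stop with relative error at most $4\varepsilon$. Every guess used satisfies $r\le1/b\le16r_{\rm eff}$.

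Finally, for a random example $z$ and $g\sim N(0,I)$, the variable $\langle z,g\rangle^2$ has mean $a\ge1/4$ and variance at most $3$. So $O(\varepsilon^{-2})$ measurements estimate $a$. Return $\hat a^2/\hat b$, after rescaling $\varepsilon$ once more. ∎

## 5. Non-adaptive sketches: why is the cost linear?

Li and Woodruff [2, Theorem 4] prove the following. Let $G\in\mathbb R^{n\times n}$ and $u,v\in\mathbb R^n$ have independent standard Gaussian entries. For an absolute $c_0>0$, any $c_0/s^4$ fixed linear measurements of $G$ and of $G+suv^\top$ have total variation distance at most $1/10$.

Take $s=2n^{-1/4}$ and regard the rows as gradients. With high probability, all squared row norms are $(1+o(1))n$ in both cases. The first matrix has effective rank $(1/2+o(1))n$. The second has top singular value $(1+o(1))sn$, and hence effective rank at most $(1/16+o(1))n$.

So non-adaptive estimators need $\Omega(r)$ measurements on balanced inputs of effective rank at most $r$. The estimator of [1] uses $M$ diagonal samples, $P$ pairs, $G$ probes and sketch dimension $R$, and it is non-adaptive. Any version of it that is accurate on all these inputs needs $GR(M+2P)=\Omega(r)$, however the sketches are post-processed. Theorems 3.1 and 4.1 show that adaptivity lowers the exponent to $3/4$ and no further.

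## 6. Related work

**Effective rank of kernels.** The question comes from the sketch/probe estimator of Shukla [1], which has no accompanying lower bound. We do not use the unbiasedness claim made there for the squared sketch, since $\mathbb E\hat k^2=k^2+\operatorname{Var}\hat k$. Kong and Valiant [3] and Chun, Chung and Lee [4] give unbiased non-adaptive estimators of spectral moments. Hazelden, Nagireddy and Shea-Brown [5] estimate NTK effective rank from matrix-free products, including forward-mode products alone. Each of their products touches the whole batch.

**Randomized linear algebra.** The quantity $\|\mathbf K\|_F^2$ is the fourth power of the Schatten-4 norm of the gradient matrix. The closest upper bounds are those of Braverman et al. [6]. For $n\times n$ matrices, they give a sketch with $\widetilde O(n)$ measurements of our kind, and a two-pass algorithm with $O(n^{2/3})$ measurements that each combine all rows. Lemma 4.1(a) adapts their idea of reusing a sketch as a measurement direction. Theorem 3.1 shows that their exponent $2/3$ is unattainable with per-example measurements.

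For adaptive vector-matrix-vector queries, Rashtchian, Woodruff and Zhu [7] prove an $\Omega(\sqrt n)$ bound for the Schatten-4 norm. We know of no earlier adaptive bound beyond the square root in our balanced model. Estimating $\|\mathbf K\|_F$ from entries of $\mathbf K$ is a different problem, studied in [8].

**Sparse detection and sampling.** Castro, Lugosi and Savalle [9] study adaptive detection of correlations from coordinate measurements. Lemma 3.2 is an adaptive counterpart of the classical second-moment bound through the overlap of two random supports [10]. Its maximizing set is the device used to obtain dense or spread distributions in [11, 12]. The split into light and heavy examples in Section 4 follows the approach of sublinear average-degree estimation [13].

## 7. Discussion and limitations

The bounds match up to logarithmic factors at fixed accuracy. We have not optimized those factors or the dependence on $\varepsilon$, and the parameters of Algorithm 1 are not meant for practical use.

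The lower bound is a worst-case statement about black-box access. It does not exclude faster methods for a particular architecture. At the values $r_{\rm eff}\approx1$ reported in [1], both bounds are constant.

We count measurements rather than arithmetic operations. Backpropagation returns a whole gradient, and (4.2) with $F=k^2$ shows that $O(\sqrt r/\varepsilon^2)$ whole gradients suffice. For scalar outputs, Theorem 3.1 thus gives a polynomial separation between the numbers of forward-mode and reverse-mode evaluations needed.

## 8. Conclusion

Estimating an effective rank of order $r$ from per-example linear measurements has complexity $\widetilde\Theta(r^{3/4})$. The hard datasets are those in which a fraction of about $r^{-1/4}$ of the gradients have mutual correlations of about $r^{-1/4}$.

## Appendix A. Standard tools

**(A1) Inverse Wishart matrices** [14, 15]. $IW_d(\nu,\Psi)$ is the law of the inverse of a Wishart matrix with $\nu+d-1$ degrees of freedom and scale $\Psi^{-1}$.

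- If $C\sim IW_d(\nu,\Psi)$ and $B\in\mathbb R^{d\times m}$ has rank $m$, then $B^\top CB\sim IW_m(\nu,B^\top\Psi B)$.
- Let $C\sim IW_d(\nu,\nu I)$, and given $C$ let $Z$ have $n$ independent $N(0,C)$ columns. Then $C\mid Z\sim IW_d(\nu+n,\nu I+ZZ^\top)$. The density of $Z$ is proportional to $\det(I+ZZ^\top/\nu)^{-(\nu+n+d-1)/2}$. This is symmetric under transposition, which gives the description through $\Gamma$.
- If $A\sim IW_m(\nu',\nu'I)$ with $\nu'\ge\nu$ and $m\le\nu/L$, then $\|A-I\|=O((\sqrt m+L)/\sqrt\nu)$ w.o.p. This follows because the singular values of an $N\times m$ Gaussian matrix lie in $\sqrt N\pm(\sqrt m+L)$ with probability at least $1-2e^{-L^2/2}$.

**(A2) Gaussian martingales.** Let $B_t$ be predictable $d_1\times d_2$ matrices, and let each $g_t$ be standard normal given the past. Then
$$\Pr\Big(\Big\|\sum g_tB_t\Big\|\ge x,\ \Big\|\sum B_tB_t^\top\Big\|\le\sigma^2,\ \Big\|\sum B_t^\top B_t\Big\|\le\sigma^2\Big)\le(d_1+d_2)e^{-x^2/2\sigma^2}.$$
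This is [16, Theorem 2.3] applied to the symmetric dilation, using $\mathbb Ee^{gA}=e^{A^2/2}$.

**(A3) Dyadic decomposition** (Rademacher–Menshov). An initial segment of $[T]$ is a disjoint union of dyadic intervals, with at most one of each of the at most $2L$ lengths. Let $w_t$ be orthonormal, and let each $\zeta_t$ be a partial sum of an orthogonal sequence $v_1,\dots,v_T$. Cauchy–Schwarz and Bessel's inequality then give, for every matrix $G$,
$$\sum_t(w_t^\top G\zeta_t)^2\le(2L)^2\|G\|^2\sum_s\|v_s\|^2 .$$

**(A4) Dual Doob inequality** [17]. For nonnegative $x_t$, not necessarily adapted, and $m\ge1$,
$$\Big\|\sum_t\mathbb E[x_t\mid\mathcal F_{t-1}]\Big\|_m\le m\Big\|\sum_tx_t\Big\|_m .$$
Taking $m=L^2$ shows that if $\sum_tx_t\le B$ surely, then $\sum_t\mathbb E[x_t\mid\mathcal F_{t-1}]\le eL^2B$ w.o.p.

**(A5) Conditioning.** If $|X|\le B$ w.o.p. and $\mathbb EX^2\le\nu^{O(1)}$, then $\mathbb E[|X|\mid\mathcal G]\le B+1$ w.o.p. for every $\sigma$-field $\mathcal G$. This follows from the inequalities of Cauchy–Schwarz and Markov. The moment condition holds in both uses below, because each diagonal entry of $C$ has the law of $\nu/\chi^2_\nu$.

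## Appendix B. Proof of Lemma 3.3

Condition on the examples outside $S$ and delete their measurements from the transcript. This does not change $f_t=f_t^S$ at the remaining steps. The law of the answers depends only on the inner products of the directions and on which measurements share an example. After relabeling and passing to Gram–Schmidt coordinates, we may therefore assume that there are $T$ examples in $\mathbb R^T$, all in $S$.

Let $\mathcal F$ be the final transcript and $R_j$ the number of measurements of example $j$. Let $H=\{j:R_j>\sqrt\nu\}$, so that $|H|\le\sqrt\nu$. Write $u_j^-$ and $u_j^+$ for the sums of $y_tw_t$ over the early and late measurements of $j$, and put $u_j=u_j^-+u_j^+$. Let $V$ be the final value of $V_t$.

If $f$ is the density of $N(m,\sigma^2)$ relative to $\gamma$ and $\sigma^2\ge1/2$, comparison with the Kullback–Leibler divergence gives
$$h(f)\le m^2+(\sigma^2-1)^2. \tag{B.1}$$
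Let $f_t^\Gamma$ and $f_t^C$ be the conditional densities when $\Gamma$, respectively $C$, is also given. Each has conditional mean $f_t$ given $\mathcal F_{t-1}$. By convexity, we may use either to bound $h(f_t)$ and $\kappa(f_t)$.

### B.1 Conditioning on $\Gamma$: each example contributes little

By (A1), w.o.p. $\|\Gamma-I\|\le1/2$ and all entries of $\Gamma-I$ are at most $\rho\lesssim\nu^{-1/2}$ in absolute value. Fix such a $\Gamma$.

For a fixed list of measurements, the covariance matrix of the answers has entries $\Gamma_{i_si_t}\langle w_s,w_t\rangle$. It is a compression of $\Gamma\otimes I$ to orthonormal vectors, so its spectrum lies in $[\frac12,\frac32]$. Hence $y_t=m_t+\sigma_tg_t$, where $m_t$ and $\sigma_t^2\in[\frac12,\frac32]$ are predictable and the $g_t$ are independent standard normals.

Fix $j$. Gaussian conditioning gives $\mathbb E[z_j\mid\Gamma,\mathcal F_t]=\sum_{s\le t}g_sb_s$ with predictable vectors $b_s$. Let $\Pi_t$ project onto the directions used on $j$ up to time $t$. For $v\perp\operatorname{range}\Pi_t$, the variance of $\langle v,z_j\rangle$ explained by the first $t$ answers is
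$$\sum_{s\le t}\langle v,b_s\rangle^2\le2\sum_{s\le t}\Gamma_{ji_s}^2\langle v,w_s\rangle^2\le2\rho^2\sum_s\langle v,w_s\rangle^2 .$$
The last step uses that the terms with $i_s=j$ vanish.

Apply this to $v=w_t$ at time $t-1$, for each $t$ with $i_t=j$. Apply it also at the final time to an orthonormal basis of the remaining directions. Summing gives
$$\sum_s\|(I-\Pi_s)b_s\|^2\le2\rho^2T. \tag{B.2}$$
By (A2), the vector $\mu=\sum_sg_s(I-\Pi_s)b_s$ therefore satisfies $\|\mu\|^2\lesssim T/\nu$ w.o.p.

For $i_t=j$ we have $m_t=\langle\mu,w_t\rangle$ and $\sigma_t^2=\Gamma_{jj}-\sum_{s<t}\langle w_t,b_s\rangle^2$. Together with (B.2), this shows that w.o.p., for all $j$,
$$\sum_{t:\,i_t=j}\big(m_t^2+(\sigma_t^2-1)^2\big)\lesssim T/\nu. \tag{B.3}$$
Given $\Gamma$ and $\mathcal F$, the vector $z_j-u_j$ is Gaussian. Its mean is a projection of $\mu$, and its covariance is at most $\frac32I$. So w.o.p.
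$$|\langle w_t,z_j-u_j\rangle|\lesssim1\qquad\text{for all }t,j. \tag{B.4}$$

Let $\mathcal E$ be the event that $\Gamma$ is as above and (B.3) holds. Apply (A4) to $h(f_t^\Gamma)\mathbf 1\{i_t=j\}\mathbf 1_{\mathcal E}$, using (B.1). The omitted terms have total mean at most $2T\Pr(\mathcal E^c)$. Thus $\sum_{t:\,i_t=j}h(f_t)\lesssim T/\nu$ w.o.p.

For large $c$, we have $|m_t|,|\sigma_t^2-1|\le L^{-4}$ on $\mathcal E$. Also $\max|g_t|\le L$ w.o.p. This proves (a).

On $\mathcal E$ we have $|f_t^\Gamma(y)-1|=O(L^{-2})<1/(2q)$ for $|y|\le L$. The region $|y|>L$ has mass $\nu^{-\omega(1)}$ under both normal laws. This proves (b).

Late measurements occur only on examples in $H$, so (B.3) also gives
$$\mathbb E\sum_{t\text{ late}}h(f_t)\lesssim\sqrt\nu\cdot T/\nu=T/\sqrt\nu. \tag{B.5}$$

### B.2 Conditioning on $C$: early measurements

By (A1), w.o.p. $\|C-I\|\le1/2$. Given $C$, the vectors $C^{-1/2}z_j$ are independent standard Gaussians.

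Apply Gram–Schmidt to the vectors $C^{1/2}w_t$, separately for each example, to obtain unit vectors $e_t$. Now let $g_t=\langle C^{-1/2}z_{i_t},e_t\rangle$. These are independent standard normals, and $\max|g_t|\le L$ w.o.p.

Let $\xi_j^-,\xi_j^+$ be the sums of $g_te_t$ over the early and late measurements of $j$. Let $\Pi_j^-,\Pi_j^+$ be the corresponding sums of $e_te_t^\top$. Put
$$\xi_j=\xi_j^-+\xi_j^+,\qquad\zeta_t=\sum_{s<t:\,i_s=i_t}g_se_s,\qquad D=C^{1/2}-C^{-1/2}.$$
Given $C$ and the past, $y_t$ is normal with mean $w_t^\top C^{1/2}\zeta_t$ and standard deviation $\sigma_t=w_t^\top C^{1/2}e_t$. When $\|C-I\|\le1/2$, we have $\sigma_t^2\in[\frac12,\frac32]$.

Since $w_t$ is orthogonal to the earlier directions on the same example, $w_t^\top C^{-1/2}\zeta_t=0$ and $w_t^\top C^{-1/2}e_t=1/\sigma_t$. By (B.1),
$$h(f_t^C)\le(w_t^\top D\zeta_t)^2+2(w_t^\top De_t)^2. \tag{B.6}$$

**An identity for $D$.** Put $\Psi=\nu I+\sum_jz_jz_j^\top$ and
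$$\Xi=(\nu+T)C-\Psi=\nu(C-I)-\sum_j(z_jz_j^\top-C).$$
Let $\bar\Xi=\mathbb E[\Xi\mid C,\mathcal F]$. Gaussian conditioning gives
$$\mathbb E[z_jz_j^\top-C\mid C,\mathcal F]=C^{1/2}(\xi_j\xi_j^\top-\Pi_j^--\Pi_j^+)C^{1/2}.$$
Multiplying on the right by $C^{-1/2}$ and regrouping, we obtain
$$\nu D=\bar\Xi C^{-1/2}+M-C^{1/2}\sum_{j\in H}\Pi_j^++\sum_{j\in H}(C^{1/2}\xi_j-u_j^-)(\xi_j^+)^\top, \tag{B.7}$$
where
$$M=\sum_j\Big[C^{1/2}\big(\xi_j(\xi_j^-)^\top-\Pi_j^-\big)+u_j^-(\xi_j^+)^\top\Big].$$
We need four estimates.

**(i) The term $\bar\Xi$.** Let $P_i$ project onto the early directions $w_t$ used on example $i$. It has rank at most $\sqrt\nu$ and is determined by the data $Z=(z_j)$.

Given $Z$, we have $C\sim IW_T(\nu+T,\Psi)$, and $\|\Psi\|=O(\nu)$ w.o.p. Compress to the range of $P_i$ and apply (A1). This gives $\|P_i\Xi P_i\|\lesssim\|\Psi\|\nu^{-1/4}\lesssim\nu^{3/4}$ w.o.p. Since $P_i$ is $\mathcal F$-measurable, (A5) gives
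$$\|P_i\bar\Xi P_i\|\lesssim\nu^{3/4}\quad\text{w.o.p.}$$

**(ii) The term $M$.** Given $C$, it is the final value of a martingale. An early measurement adds
$$C^{1/2}\big[g_t(e_t\zeta_t^\top+\zeta_te_t^\top)+(g_t^2-1)e_te_t^\top\big],$$
and a late measurement of $j$ adds
$$g_t\big[C^{1/2}e_t(\xi_j^-)^\top+u_j^-e_t^\top\big].$$
Note that $u_j^-=P_jC^{1/2}\xi_j^-$. So when $\|C-I\|\le1/2$, each increment has Frobenius norm $O(\nu^{1/4})(1+\max_sg_s^2)$. Orthogonality of the increments gives
$$\mathbb E[\|M\|_F^2\mid C]\lesssim T\sqrt\nu\le\nu^{3/2}.$$

**(iii) The left factors in the last sum.** We have $C^{1/2}\xi_j=\mathbb E[z_j\mid C,\mathcal F]$. The event (B.4) depends only on $Z$, so it also holds w.o.p. in the present description. By (A5), w.o.p.
$$\langle w_t,C^{1/2}\xi_j-u_j^-\rangle^2\lesssim\langle w_t,u_j^+\rangle^2+1\qquad\text{for all }t,j.$$

**(iv) The right factors.** For early $t$ and $v\in\{e_t,\zeta_t\}$, we have $\langle\xi_{i_t}^+,v\rangle=0$. We claim that w.o.p.
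$$\sum_{j\in H}\langle\xi_j^+,v\rangle^2\lesssim T .$$
For $v=e_t$ this follows from $\sum_j\|\xi_j^+\|^2\le TL^2$.

For $v=\zeta_t$, fix $i\ne j$ and $m\le\sqrt\nu$. Let $\zeta$ be the sum of $g_se_s$ over the first $m$ measurements of $i$. As the two vectors grow, $\langle\xi_j^+,\zeta\rangle$ evolves as $\sum_sg_sc_s$. Here $c_s$ is the inner product of $e_s$ with the current value of the other vector, so it is predictable.

If $j\in H$ and $\max|g_s|\le L$, two applications of (A3) give
$$\sum_sc_s^2\le(2L)^2\big(\|\xi_j^+\|^2+\|\zeta\|^2\big)\lesssim R_j .$$
Apply (A2) with a union bound over $i,j,m$ and the value of $R_j$. This gives $\langle\xi_j^+,\zeta\rangle^2\lesssim R_j$ for all $j\in H$ w.o.p. Summing over $j$ proves the claim.

**Combining the estimates.** For an early measurement $t$ of example $i$ and $v\in\{e_t,\zeta_t\}$, both $w_t$ and $C^{-1/2}v$ lie in the range of $P_i$. In $\nu w_t^\top Dv$, the first three terms of (B.7) may therefore be replaced by
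$$G_i=P_i\bar\Xi P_iC^{-1/2}+M-C^{1/2}\sum_{j\in H}\Pi_j^+ .$$
By (i) and $|H|\le\sqrt\nu$, we have $\|G_i\|\lesssim\nu^{3/4}+\|M\|_F$. By (A3), the squares $(w_t^\top G_iv)^2$ sum to $\lesssim R_i\|G_i\|^2$ over the early measurements of $i$.

For the last term of (B.7), use Cauchy–Schwarz with (iii) and (iv). Summing (B.6) over all examples, we find that w.o.p.
$$\nu^2\sum_{t\text{ early}}h(f_t^C)\lesssim T\big(\nu^{3/2}+\|M\|_F^2\big)+T\big(V+T|H|\big).$$
Here $T|H|\le\nu^{3/2}$, and $V\le3\nu^{3/2}$ w.o.p. by hypothesis. Take expectations and use (ii). The exceptional events are negligible because $h\le2$. Together with (B.5), this yields
$$\mathbb E\sum_th(f_t)\lesssim T/\sqrt\nu\le L^{-c}/p .$$
For large $c$ this proves (c). ∎

## References

[1] P. A. Shukla. The spectral dimension of NTKs is constant: a theory of implicit regularization, finite-width stability, and scalable estimation. arXiv:2512.00860.

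[2] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. APPROX/RANDOM 2016; arXiv:2202.09797.

[3] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics* 45, 2017.

[4] C. Chun, S. Chung and D. D. Lee. Estimating the spectral moments of the kernel integral operator from finite sample matrices. arXiv:2410.17998.

[5] J. Hazelden, B. R. Nagireddy and E. Shea-Brown. Fast generalized neural tangent kernel statistics via trace estimation. arXiv:2511.10796.

[6] V. Braverman, S. R. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff and L. F. Yang. Matrix norms in data streams: faster, multi-pass and row-order. arXiv:1609.05885.

[7] C. Rashtchian, D. P. Woodruff and H. Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. arXiv:2006.14015.

[8] R. Bhattacharjee, E. N. Epperly, C. Musco and A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503.

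[9] R. M. Castro, G. Lugosi and P.-A. Savalle. Detection of correlations with adaptive sensing. arXiv:1311.5366.

[10] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 2016.

[12] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 2021.

[13] O. Goldreich and D. Ron. Approximating average parameters of graphs. *Random Structures & Algorithms* 32, 2008.

[14] A. P. Dawid. Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* 68, 1981.

[15] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[16] J. A. Tropp. Freedman's inequality for matrix martingales. arXiv:1101.3039.

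[17] D. L. Burkholder, B. J. Davis and R. F. Gundy. Integral inequalities for convex functions of operators on martingales. *Proceedings of the Sixth Berkeley Symposium*, vol. II, 1972.
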